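\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\Prob{\mathcal{P}}
\def\Lip{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Averaged Systems of Bounded Memoryless Extremum Seeking\\ for Systems Not Affine in Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{SS}, extremum seeking for control was extended to odd polynomial input nonlinearities by computing the averaged system of one controller. We solve the inverse problem for locally Lipschitz plants with a scalar, noise-free output $y$ and inputs in a compact convex set. If a sequence of memoryless controllers $u=\kappa(t,y)$ has a continuous averaged system on every such plant, then its averaged input depends only on $t$, $y$, and the map $u\mapsto\dot y$. A continuous law of this form occurs if and only if the averaged $\dot y$ is monotone in that map and the law ignores the drift when $u$ does not affect $\dot y$. As a consequence, one sequence of bounded controllers yields the gradient averaged system through any unknown Lipschitz input nonlinearity that vanishes at zero and has a symmetric range. This holds while the averaged input is at most half of the saturation level, and one half is optimal.
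\end{abstract}

\section{Introduction}

\paragraph*{Motivation}
Extremum seeking (ES) optimizes a measured output without a model \cite{KW,survey}. In extremum seeking for control (ESC), introduced in \cite{SK13}, a rapidly varying function of time and of the output is itself the stabilizing feedback. For $\dot x=f+gu$ and $y=\psi(x,t)$, Lie bracket averaging \cite{KJ,Durr} gives the averaged system
\begin{equation}
\dot{\bar x}=f-Kgg^T(\nabla_x\psi)^T. \label{grad}
\end{equation}
The same system has been obtained with bounded update rates \cite{SK14} and with discontinuous dithers \cite{SSdisc}. The two-term controllers whose bracket is a gradient were described in \cite{GZE}. Recent developments include higher order brackets \cite{GE} and model-free output tracking \cite{WTP}. These results concern plants affine in control, and their amplitudes grow with the dither frequency. Sliding mode ES \cite{KU,Drak,DODA,AORH} works with a fixed amplitude and makes the output follow a prescribed ramp.

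Scheinker and Scheinker \cite{SS} took up the dead zones and saturations of real actuators. They obtained a system of the form (\ref{grad}) when the input enters through an odd polynomial of known degree. Other odd nonlinearities were approximated by polynomials on a compact set of inputs, which the controller leaves as its frequency grows. Even powers were the subject of a conjecture and of simulations.

Each of these works starts from a controller, or a family of a fixed form, and analyzes the closed loop. The designer's question goes in the other direction: \emph{which averaged systems can ESC produce at all?}

\paragraph*{Results of the paper}
We answer this question for memoryless controllers $u=\kappa(t,y)$ and locally Lipschitz plants
\begin{equation}
\dot x=F(x,t,u),\qquad y=\psi(x,t)\in\R,\qquad u\in U, \label{plant}
\end{equation}
where $U$ is compact and convex. The answer is expressed through the \emph{profile}
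\begin{equation}
\ell_{x,t}(u)=\partial_t\psi(x,t)+\nabla_x\psi(x,t)F(x,t,u),
\end{equation}
which gives the output rate produced by each input. The controller does not measure the profile.

Theorem \ref{main} shows that a sequence of controllers with a continuous averaged system on every plant acts, in the limit, by drawing $u$ from a probability distribution $\mu(t,y,\ell_{x,t})$. It also shows that a continuous law $\mu$ occurs exactly when:
\begin{itemize}
\item a larger profile never gives a smaller averaged output rate, and
\item all constant profiles receive the same distribution.
\end{itemize}
The same criterion holds when the profile is known to lie in a given closed class. Necessity is short. The main work is to prove that there is no further obstruction.

Theorem \ref{actuator} applies this to $\dot x=f+g\,h(u)$, where $h$ is unknown and Lipschitz, $h(0)=0$, and $h(U)=[-S,S]$. One sequence of bounded controllers gives (\ref{grad}) wherever $K|\nabla_x\psi\, g|\le S/2$, with $K$ proportional to $S^2$. No parity or polynomial structure is needed. The constant $1/2$ cannot be improved, even if $h$ is known. Theorem \ref{unbounded} gives the criterion for profile-dependent laws when the amplitude may grow, for affine plants and for the odd polynomial plants of \cite{SS}.

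\paragraph*{Application to classical ES problems}
Let $\dot x=u$ and $y=\psi(x)$, and let $U$ be a ball about the origin. The profiles are linear, so no two are comparable and only one is constant. Both conditions are then vacuous. Hence \emph{every} system $\dot x=\alpha(t,\psi,\nabla_x\psi)$, with $\alpha$ continuous and $U$-valued, is an averaged system. Moreover, the difference between the applied input and $\alpha$ tends to zero in mean square (Remark \ref{strong}).

\section{Background}

Until Section \ref{sec:unb}, $U\subset\R^m$ is nonempty, compact and convex. A \emph{plant} is a system (\ref{plant}) of any state dimension $n$ in which $F$ and the gradient $\nabla\psi$ in $(x,t)$ are locally Lipschitz. A \emph{controller} is a Borel map $\kappa:\R^2\to U$ that is Lipschitz in $y$, uniformly on each bounded subset of $\R^2$.

Let $D\subset\R^{n+1}$ and let $\bar F:D\to\R^n$ be continuous. A sequence of controllers $\kappa_j$ has the \emph{averaged system} $\bar F$ on $D$ if, for every compact $Q\subset D$,
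\begin{equation}
\sup\Big|x(t_1)-x(t_0)-\int_{t_0}^{t_1}\bar F(x(t),t)\,dt\Big|\longrightarrow0\qquad(j\to\infty). \label{avg}
\end{equation}
The supremum is over all intervals $[t_0,t_1]$ and all solutions under $\kappa_j$ whose graph over that interval lies in $Q$. If $D$ is not mentioned, it is $\R^{n+1}$.

Suppose that $D=\R^{n+1}$, and let $x_j$ be the solution through $(x_0,t_0)$. While $x_j$ stays in a fixed ball about $x_0$, (\ref{avg}) gives $|x_j(t_0+s)-x_0|\le Cs+o(1)$. It therefore stays there for small $s$ and large $j$, and continuity of $\bar F$ gives
\begin{equation}
\lim_{s\downarrow0}\limsup_{j\to\infty}\Big|\frac{x_j(t_0+s)-x_0}{s}-\bar F(x_0,t_0)\Big|=0. \label{deriv}
\end{equation}

If $\bar F$ is locally Lipschitz in $x$, then (\ref{avg}) and Gronwall's inequality give the usual convergence of trajectories. Suppose this convergence is uniform on $[t_0,t_0+T]$ for each $T$, uniformly in $t_0$ and in initial states in compact sets. Then, by \cite{MA}, a globally uniformly asymptotically stable (GUAS) equilibrium of the averaged system is semiglobally practically uniformly asymptotically stable (SPUAS) for the closed loop, with small parameter $1/j$.

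We describe averaged inputs by measures, as in the theories of relaxed controls \cite{Warga} and of dither \cite{ZS}. Let $\Prob$ be the set of probability measures on $U$, let $\delta_u$ be the point mass at $u$, and fix $\pi\in\Prob$ with support $U$. For $\phi\in\Lip(U)$, let $\|\phi\|_L$ be the larger of $\|\phi\|_\infty$ and the Lipschitz constant of $\phi$. For a signed measure $\nu$, put
\[
\ip{\phi}{\nu}=\int_U\phi\,d\nu,\qquad \|\nu\|=\sup_{\|\phi\|_L\le1}\ip{\phi}{\nu}.
\]
This norm metrizes weak convergence on $\Prob$. The diameter of $\Prob$ is at most $2$, and $\|\delta_u-\delta_{u'}\|\le|u-u'|$. Profiles are ordered pointwise, and distances between them are measured by $\|\cdot\|_\infty$.

A \emph{class} is a nonempty set $\Lambda\subset\Lip(U)$ such that each $\Lambda_R=\{\ell\in\Lambda:\|\ell\|_L\le R\}$ is closed. By the Arzel\`a--Ascoli Theorem, each $\Lambda_R$ is then compact. The class $\Lambda=\Lip(U)$ represents no knowledge of the plant. A \emph{law} on $\Lambda$ is a map $\mu:\R^2\times\Lambda\to\Prob$ that is continuous on each $\R^2\times\Lambda_R$. Its \emph{speed} is
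\[
H_\mu(t,y,\ell)=\ip{\ell}{\mu(t,y,\ell)}.
\]
A sequence of controllers \emph{realizes} $\mu$ if, for every plant, it has the averaged system
\begin{equation}
F_\mu(x,t)=\big\langle F(x,t,\cdot),\,\mu(t,\psi(x,t),\ell_{x,t})\big\rangle \label{Fmu}
\end{equation}
on $D=\{(x,t):\ell_{x,t}\in\Lambda\}$. Along this system $\dot y=H_\mu$.

\section{The Main Result}

\begin{theorem}\label{main}
Let $U$ be compact and convex.

(a) A law $\mu$ on a class $\Lambda$ is realized by a sequence of controllers if and only if the following hold for all $(t,y)$:
\begin{itemize}
\item[(M)] $H_\mu(t,y,\ell)\le H_\mu(t,y,\ell')$ whenever $\ell,\ell'\in\Lambda$ and $\ell\le\ell'$;
\item[(C)] $\mu(t,y,\ell)$ is the same for all constant functions $\ell\in\Lambda$.
\end{itemize}
In that case the controllers can be chosen of class $C^\infty$.

(b) If a sequence of controllers has an averaged system for every plant, then it realizes a unique law on $\Lip(U)$. Its averaged systems are therefore given by (\ref{Fmu}), with $\mu$ satisfying (M) and (C).
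\end{theorem}

\subsection{Necessity}

For $\ell,\phi\in\Lip(U)$, consider the test plant
\begin{equation}
\dot y=\ell(u),\qquad \dot z=\phi(u), \label{test}
\end{equation}
with output $y$. If the $\kappa_j$ realize $\mu$ and $\ell\in\Lambda$, its averaged system is $(H_\mu,\ip{\phi}{\mu})$.

Let $\ell\le\ell'$, and start both test plants at $(t_0,y_0)$. Since $\ell(\kappa_j(t,y))\le\ell'(\kappa_j(t,y))$, the scalar comparison principle orders their outputs for $t\ge t_0$. Now (\ref{deriv}) gives (M). This is the familiar monotonicity of the effective velocity of a scalar equation; see \cite{IM} for the homogenization of such equations.

Next let $\ell\equiv a$. The output follows a line $y=y_0+at$. Apply (\ref{avg}) to $z$ along the part of this line that lies in a closed rectangle $E\subset\R^2$, starting from $z=0$. The convergence is uniform in $y_0$, so integration over $y_0$ gives
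\[
\iint_E\phi(\kappa_j(t,y))\,dt\,dy\longrightarrow\iint_E\ip{\phi}{\mu(t,y,a)}\,dt\,dy.
\]
The left side does not involve $a$. Since $E$ and $\phi$ are arbitrary and $\mu$ is continuous, (C) follows.

\subsection{Every averaged system comes from a law}

We prove (b). Let $A(t,y,\ell,\phi)$ be the $z$-component of the averaged system of (\ref{test}). By (\ref{deriv}), it is an iterated limit of time averages of $\phi(u_j)$, where the inputs $u_j$ depend on neither $\phi$ nor $z$. Thus $A$ is independent of $z$, linear and positive in $\phi$, and equal to $1$ for $\phi\equiv1$. It extends to $C(U)$, and the Riesz Theorem gives a unique $\mu(t,y,\ell)\in\Prob$ with $A=\ip{\phi}{\mu}$.

To prove continuity, let $(t_k,y_k,\ell_k)\to(t,y,\ell)$ with $\|\ell_k\|_L\le R$. By passing to subsequences, it suffices to treat the case $\|\ell_k-\ell\|_\infty\le2^{-k}$. Set $\ell^\theta=\ell_k$ at $\theta=2^{-k}$ and interpolate linearly. Set $\ell^\theta=\ell$ for $\theta\le0$ and $\ell^\theta=\ell_1$ for $\theta\ge1/2$. Then $\ell^\theta(u)$ is Lipschitz in $(\theta,u)$, so
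\[
\dot y=\ell^\theta(u),\qquad\dot z=\phi(u),\qquad\dot\theta=0
\]
is a plant. By (\ref{deriv}), the $z$-component of its averaged system is $\ip{\phi}{\mu(t,y,\ell^\theta)}$. Averaged systems are continuous, so $\mu(t_k,y_k,\ell_k)\to\mu(t,y,\ell)$. Hence $\mu$ is a law.

Now take any plant, with averaged system $\bar F$, and any point $(x_0,t_0)$. Put $\zeta=(x-x_0,t-t_0)$ and $F^*(u)=F(x_0,t_0,u)$. Let $\psi^*$ be the first order Taylor polynomial of $\psi$ at this point. Choose a smooth $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. Set $\chi_\theta=\chi(|\zeta|^2/\theta^2)$ for $\theta\ne0$, and $\chi_0=1$. Consider
\begin{equation}
\dot x=F^*+\chi_\theta(F-F^*),\qquad\dot\theta=0,\qquad y=\psi^*+\chi_\theta(\psi-\psi^*). \label{frozen}
\end{equation}
The function $(\zeta,\theta)\mapsto\chi_\theta$ is smooth away from the origin and homogeneous of degree zero. Its derivatives of order $i$ are therefore $O(|(\zeta,\theta)|^{-i})$. Also, $F-F^*$ and $\nabla(\psi-\psi^*)$ are $O(|\zeta|)$, and $\psi-\psi^*=O(|\zeta|^2)$. By the product rule, the right side and the output gradient of (\ref{frozen}) are locally Lipschitz, so (\ref{frozen}) is a plant.

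Evaluate the $x$-component of its averaged system at $(x_0,\theta,t_0)$ by (\ref{deriv}). For $\theta=0$ we get $\bar F(x_0,t_0)$. For $\theta\ne0$, the equations near $(x_0,t_0)$ are $\dot y=\ell_{x_0,t_0}(u)$ and $\dot x=F^*(u)$. Componentwise these are test plants, so we get $F_\mu(x_0,t_0)$. Continuity in $\theta$ gives $\bar F=F_\mu$, which proves (b).

\subsection{Sufficiency}

We first work with profiles that do not change in time. Fix $R\ge1$ and a nonempty compact set $\Gamma\subset\{\ell:\|\ell\|_L\le R\}$. A \emph{static law} is a continuous map $\lambda:\Gamma\to\Prob$, with speed $H_\lambda(\ell)=\ip{\ell}{\lambda(\ell)}$. A \emph{block} is a Borel map $\kappa:[0,1]\times\R\to U$ that is globally Lipschitz in $y$, uniformly in $t$. We call $\lambda$ \emph{attainable} if for each $\eta>0$ there is a block such that
\begin{equation}
\Big\|\int_0^1\delta_{\kappa(t,y(t))}\,dt-\lambda(\ell)\Big\|\le\eta \label{att}
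\end{equation}
for every $\ell\in\Gamma$ and every solution of $\dot y=\ell(\kappa(t,y))$. Uniform limits of attainable laws are attainable. Constant laws are attainable, by piecewise constant open-loop inputs.

Lemma \ref{mix} lets us use attainable laws as if they were inputs. Lemma \ref{gate} builds a gate that acts only on profiles lying approximately below a given one. Lemmas \ref{sweep} and \ref{static} combine finitely many gates.

\begin{lemma}\label{mix}
Let $\lambda_1,\dots,\lambda_I$ be attainable, and let $w_1,\dots,w_I:\R^2\to[0,1]$ have sum $1$. Suppose that finitely many times cut the $(t,y)$ plane into half-open strips on which the $w_i$ are Lipschitz. For all $T,\eta>0$ there is a controller $\kappa$, globally Lipschitz in $y$, with the following property. If $t_1-t_0\le T$, if $t\mapsto\ell_t\in\Gamma$ is $R$-Lipschitz, and if $\dot y=\ell_t(u)$ with $u=\kappa(t,y)$ on $[t_0,t_1]$, then
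\begin{equation}
\Big\|\int_{t_0}^{t_1}\Big(\delta_{u(t)}-\sum_iw_i(t,y(t))\lambda_i(\ell_t)\Big)dt\Big\|\le\eta. \label{mixeq}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose blocks $\kappa_i$ satisfying (\ref{att}) for $\lambda_i$ with error $\eta'$. Fix a positive integer $q$ and $\epsilon>0$. Put
\[
W_0=0,\quad W_i=w_1+\dots+w_i,\quad z_j=\frac{(j\bmod q)+1/2}{q},\quad \varphi(z)=\min\{1,\max\{0,2qz\}\}.
\]
On the slot $j\epsilon\le t<(j+1)\epsilon$ define
\[
\kappa(t,y)=\sum_i\big[\varphi(W_i(t,y)-z_j)-\varphi(W_{i-1}(t,y)-z_j)\big]\,\kappa_i(t/\epsilon-j,\,y/\epsilon).
\]
The coefficients are nonnegative and sum to $1$, so $\kappa$ takes values in $U$.

Consider a cycle of $q$ consecutive slots inside one strip. A superscript $0$ denotes values at its start. Since $|\dot y|\le R$, for small $\epsilon$ each $W_i(t,y(t))$ varies by less than $1/(2q)$ during the cycle. Hence only $\kappa_i$ is applied throughout any slot with
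\[
W_{i-1}^0+1/q\le z_j\le W_i^0-1/q.
\]
The number of such slots lies between $qw_i^0-3$ and $qw_i^0$. At most $3I$ slots are left over.

In such a slot, $\tilde y(\tau)=y(\epsilon(j+\tau))/\epsilon$ solves $\tilde y'=\ell_t(\kappa_i(\tau,\tilde y))$, and $\|\ell_t-\ell^0\|_\infty\le Rq\epsilon$. By Gronwall's inequality and (\ref{att}), the mean of $\delta_u$ over the slot is within $\eta'+O(q\epsilon)$ of $\lambda_i(\ell^0)$. The $\lambda_i$ are uniformly continuous. So the mean over the cycle of the integrand in (\ref{mixeq}) has norm at most $\eta'+6I/q+o(1)$, uniformly as $\epsilon\to0$.

Incomplete cycles and cycles that meet the boundary of a strip contribute $O(q\epsilon)$ in total. Choose $\eta'$ and $q$ first, and then $\epsilon$.
\end{IEEEproof}

The next construction uses a lattice of moving switching bands. That idea comes from sliding mode control with a periodic switching function \cite{Drak,DODA}. We add short tests that push the output through a band unless its whole profile satisfies a prescribed inequality.

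\begin{lemma}\label{gate}
Let $\lambda$ be attainable, $\ell^*\in\Gamma$, $\nu\in\Prob$, $c^*=\ip{\ell^*}{\nu}$, and $0<r\le1$. There is a continuous $\beta:\Gamma\to[0,1]$ such that $\lambda'=(1-\beta)\lambda+\beta\nu$ is attainable and:
\begin{itemize}
\item[(i)] $H_{\lambda'}\le H_\lambda$;
\item[(ii)] if $\|\ell-\ell^*\|_\infty<r$, then $H_{\lambda'}(\ell)\le c^*+2r$;
\item[(iii)] if $\beta(\ell)>0$, then $\ell\le\ell^*+3r$ and $H_\lambda(\ell)>c^*+r$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the function $\beta$.}
Choose $u_1,\dots,u_N\in U$ so that every point of $U$ is within $r/(2R)$ of one of them. For $s\in[r,2r]$ put
\[
c=c^*+s,\qquad c_i=\ell^*(u_i)+s\quad(1\le i\le N).
\]
Put also $u_0=u_1$ and $c_0=R+1$, so that $\ell(u_0)-c_0\le-1$ for all $\ell\in\Gamma$. Write $v=H_\lambda(\ell)$ and $v^*=\ip{\ell}{\nu}$. Call $\ell$ \emph{locked} at $s$ if $v^*<c<v$ and $\ell(u_i)<c_i$ for all $i$. Define
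\[
\beta_s(\ell)=\begin{cases}\dfrac{v-c}{v-v^*}&\text{if $\ell$ is locked at $s$},\\[2mm]0&\text{otherwise},\end{cases}
\qquad\qquad\beta(\ell)=\frac1r\int_r^{2r}\beta_s(\ell)\,ds.
\]
For a given $\ell$, there are at most $N+2$ values of $s$ at which one of the numbers
\begin{equation}
v-c,\qquad v^*-c,\qquad\ell(u_i)-c_i\quad(0\le i\le N) \label{numbers}
\end{equation}
vanishes. For all other $s$, the function $\beta_s$ is continuous at $\ell$. By dominated convergence, $\beta$ is continuous.

The speed of $(1-\beta_s)\lambda+\beta_s\nu$ at $\ell$ is $c$ if $\ell$ is locked and $v$ otherwise. This gives (i). If $\|\ell-\ell^*\|_\infty<r$, that speed is $\min\{v,c\}$, which gives (ii). If $\ell$ is locked, then $v>c\ge c^*+r$, and the $2R$-Lipschitz function $\ell-\ell^*$ is less than $2r$ at $u_1,\dots,u_N$. This gives (iii).

\emph{Step 2: a schedule for fixed $s$.}
Let $\omega$ be a large integer. Divide $[0,1)$ into $\omega^2$ equal rounds. Each consists of a \emph{work phase} of length $\omega^{-2}-\omega^{-3}\ge\omega^{-2}/2$, followed by a \emph{test} of length $\omega^{-3}$. The tests are labeled $0,1,\dots,N$ cyclically. Let $y_{\rm ref}$ be continuous, with slope $c$ in work phases and slope $c_i$ in tests labeled $i$. Put
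\[
\xi=y-y_{\rm ref}(t),\qquad\varepsilon=\omega^{-4},\qquad w(\xi)=\max\{0,\,1-\operatorname{dist}(\xi,\omega^{-1}\mathbb Z)/\varepsilon\}.
\]
The closed intervals of radius $\varepsilon$ about the lattice $\omega^{-1}\mathbb Z$ are the \emph{bands}. Define
\[
\Pi(t,y,\ell)=\begin{cases}(1-w(\xi))\lambda(\ell)+w(\xi)\nu&\text{in work phases},\\ \delta_{u_i}&\text{in tests labeled }i.\end{cases}
\]
Along a solution of $\dot y=\ip{\ell}{\Pi}$ we have
\begin{equation}
\dot\xi=\begin{cases}(1-w(\xi))(v-c)+w(\xi)(v^*-c)&\text{in work phases},\\ \ell(u_i)-c_i&\text{in tests labeled }i.\end{cases} \label{xi}
\end{equation}
This scalar flow preserves order, and $|\dot\xi|\le C:=2R+2$. Let $W$ be the integral of $w(\xi(t))$ over all work phases.

Suppose that all numbers in (\ref{numbers}) have absolute value at least $\rho>0$. We claim that, for every initial value,
\begin{equation}
W=\beta_s(\ell)+O(1/\omega), \label{claim}
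\end{equation}
with constants depending only on $R$, $N$ and $\rho$.

\emph{The locked case.}
At lattice points $\dot\xi<0$ at all times, so $\xi(1)\le\xi(0)+1/\omega$. Let $\xi_-$ be the largest midpoint between consecutive lattice points that does not exceed $\xi(0)$. For large $\omega$, a solution that starts a round at $\xi_-$ meets no band in that round, and gains at least $\rho\omega^{-2}/2-C\omega^{-3}>0$. By order preservation, $\xi\ge\xi_-$ at the end of every round. Thus $|\xi(1)-\xi(0)|\le1/\omega$. The tests have total length $1/\omega$, so integrating (\ref{xi}) gives
\[
(v-c)-(v-v^*)W=O(1/\omega).
\]
Since $v-v^*\ge2\rho$, (\ref{claim}) follows.

\emph{The unlocked case.}
Here $v^*-c$ or some $\ell(u_i)-c_i$ has the same sign as $v-c$. When $v>c$ this follows from the definition of locking, and when $v<c$ we may take $i=0$. Replacing $\xi$ by $-\xi$ reverses all signs in (\ref{numbers}), so we may assume that the common sign is positive. The work velocity is then at least $\rho$ outside the interiors of the bands.

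Fix a band and translate it to $[-\varepsilon,\varepsilon]$. Put $\tau=\rho\omega^{-2}/4$. For large $\omega$ we have $C\omega^{-3}+\varepsilon<\tau$ and $\rho\omega^{-3}>2\varepsilon$, and no other band can be reached from $[-2\tau,\varepsilon]$ in one round. Comparison with the solutions starting at $\varepsilon$ and at $-2\tau$ gives two facts.
\begin{itemize}
\item A work phase that starts above $\varepsilon$ stays above $\varepsilon$ and ends above $\varepsilon+2\tau$. The next one again starts above $\varepsilon$, so no later work phase meets the band.
\item A work phase that meets the band, or starts above $-2\tau$, ends with $\xi\ge-\varepsilon$. The next one then starts above $-\tau$.
\end{itemize}
Thus, from the first work phase that meets the band onward, all work phases end with $\xi\ge-\varepsilon$. If some test has positive velocity, it occurs within $N+1$ rounds and leaves $\xi\ge-\varepsilon+\rho\omega^{-3}>\varepsilon$. Otherwise the work velocity is at least $\rho$ everywhere. In that case the next work phase ends above $\tau$, and the one after it starts above $\varepsilon$.

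In both cases at most $N+1$ work phases meet the band. At most $C\omega+2$ bands are visited, so $W\le(N+1)(C\omega+2)\omega^{-2}$. This proves (\ref{claim}).

\emph{Step 3: averaging over $s$.}
Fix a positive integer $q$, and put $s_j=r+jr/q$ for $0\le j<q$ and $\rho=r/(2q)$. Run the schedule for $s_j$ on $[j,j+1)$, and set $\Pi=\lambda$ outside $[0,q)$. For each $\ell$, the hypothesis of (\ref{claim}) fails for at most $N+2$ indices $j$.

The values of $s$ at which $\ell$ is locked form an interval, on which $\beta_s(\ell)$ decreases. Hence $s\mapsto\beta_s(\ell)$ has variation at most $2$, and its mean over the $s_j$ is within $2/q$ of $\beta(\ell)$. Therefore every solution of $\dot y=\ip{\ell}{\Pi}$ satisfies
\begin{equation}
\Big\|\frac1q\int_0^q\Pi(t,y(t),\ell)\,dt-\lambda'(\ell)\Big\|\le\frac{2N+8}{q}+O(1/\omega), \label{ideal}
\end{equation}
uniformly in $\ell\in\Gamma$. Fix $q$, and then $\omega$, so that the right side is as small as desired.

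The map $\Pi$ is a combination of the attainable laws $\lambda$, $\nu$, $\delta_{u_i}$ of the kind allowed in Lemma \ref{mix}. Let $\kappa$ be the controller given by that lemma for $T=q$ and error $\eta$. A solution of $\dot y=\ell(\kappa(t,y))$ satisfies the integral form of $\dot y=\ip{\ell}{\Pi}$ up to an error $R\eta$. Since $\Pi$ is globally Lipschitz in $y$, Gronwall's inequality puts it within $O(\eta)$ of an exact solution. By (\ref{mixeq}), the mean of $\delta_u$ over $[0,q]$ is then within $O(\eta)$ of the mean in (\ref{ideal}). Taking $\eta$ small, the block $\kappa(qt,qy)$ shows that $\lambda'$ is attainable.
\end{IEEEproof}

A static law $\mu$ is \emph{strictly monotone} if $H_\mu(\ell)<H_\mu(\ell')$ whenever $\ell\le\ell'$ and $\ell\ne\ell'$. For such a law the gates can be ordered so that each profile is affected only by gates built for nearby profiles.

\begin{lemma}\label{sweep}
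Let $\lambda$ be attainable, let $\mu$ be a strictly monotone static law, and let $\eta>0$. There is an attainable $\lambda'$ with $H_{\lambda'}\le H_\mu+\eta$ such that, for each $\ell$,
\begin{equation}
\lambda'(\ell)=(1-\vartheta)\lambda(\ell)+\vartheta\tilde\mu,\qquad\|\tilde\mu-\mu(\ell)\|\le\eta, \label{form}
\end{equation}
for some $\vartheta\in[0,1]$ and $\tilde\mu\in\Prob$. The same holds with $H_{\lambda'}\ge H_\mu-\eta$ in place of $H_{\lambda'}\le H_\mu+\eta$.
\end{lemma}

\begin{IEEEproof}
There is $\sigma\in(0,\eta]$ such that, for $\ell,\ell'\in\Gamma$,
\begin{equation}
\ell\le\ell'+\sigma\ \text{ and }\ H_\mu(\ell')\le H_\mu(\ell)+\sigma\quad\Longrightarrow\quad\|\mu(\ell')-\mu(\ell)\|\le\eta. \label{near}
\end{equation}
Otherwise compactness would give distinct $\ell\le\ell'$ with $H_\mu(\ell')\le H_\mu(\ell)$.

Choose $0<r\le\min\{1,\sigma/3\}$ so that $H_\mu$ changes by at most $\sigma/3$ over distances less than $r$. Cover $\Gamma$ by open balls of radius $r$ with centers $\ell_1,\dots,\ell_J\in\Gamma$. Number them so that $H_i:=H_\mu(\ell_i)$ is nondecreasing in $i$. Starting from $\lambda$, apply Lemma \ref{gate} with $(\ell^*,\nu)=(\ell_i,\mu(\ell_i))$ for $i=1,\dots,J$ in turn. Let $\lambda'$ be the result.

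Fix $\ell$, and choose $j$ with $\|\ell-\ell_j\|_\infty<r$. By (i) and (ii), after step $j$ and every later step the speed at $\ell$ is at most $H_j+2r\le H_\mu(\ell)+\sigma$. This is the required speed bound.

Suppose that gate $i$ has $\beta(\ell)>0$. Then $\ell\le\ell_i+3r$ by (iii). Also $H_i\le H_j+r$: for $i\le j$ this follows from the numbering, and for $i>j$ property (iii) gives $H_i+r<H_j+2r$. By (\ref{near}), $\|\mu(\ell_i)-\mu(\ell)\|\le\eta$. Since $\lambda'(\ell)$ is a convex combination of $\lambda(\ell)$ and these $\mu(\ell_i)$, (\ref{form}) follows.

For the last statement, replace $y$ by $-y$. This replaces $\Gamma$ by $-\Gamma$, a law $\lambda(\ell)$ by $\lambda(-\ell)$, and its speed by $-H_\lambda(-\ell)$. Attainability and strict monotonicity are preserved.
\end{IEEEproof}

Correcting the speed does not yet correct the distribution, because $\vartheta$ in (\ref{form}) may be small. We therefore raise the speed slightly too far and then lower it. For nonconstant profiles this forces almost all of the old distribution to be replaced.

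\begin{lemma}\label{static}
Every static law $\mu$ that satisfies (M) and (C) on $\Gamma$ is attainable.
\end{lemma}

\begin{IEEEproof}
Let $\mu_0$ be the common value of $\mu$ at the constants in $\Gamma$, or any element of $\Prob$ if there are none. Put
\[
\bar\ell=\ip{\ell}{\pi},\qquad\pi_\ell=\Big(1+\frac{\ell-\bar\ell}{8R}\Big)\pi\in\Prob,\qquad V(\ell)=\frac{\ip{(\ell-\bar\ell)^2}{\pi}}{8R}.
\]
Then $\ip{\ell}{\pi_\ell}=\bar\ell+V(\ell)$, and $V$ vanishes only at constants. On the convex set $\|\ell\|_\infty\le R$, the derivative of $\bar\ell+V(\ell)$ in a direction $\phi\ge0$ is
\[
\Big\langle\phi\Big(1+\frac{\ell-\bar\ell}{4R}\Big),\pi\Big\rangle\ge\tfrac12\ip{\phi}{\pi}.
\]
Since $\pi$ has full support and $\mu$ satisfies (M), for $0<\gamma<1$ both laws
\[
\mu^-=(1-\gamma)\mu+\gamma\pi,\qquad\mu^+=(1-\gamma)\mu+\gamma\pi_\ell
\]
are strictly monotone. Both are within $2\gamma$ of $\mu$, and their speeds satisfy $H^+-H^-=\gamma V$.

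Apply Lemma \ref{sweep} to the constant law $\mu_0$ and to $\mu^+$, obtaining $\lambda_1$ with $H_{\lambda_1}\ge H^+-\eta$. Apply it again to $\lambda_1$ and $\mu^-$, obtaining $\lambda_2$ with $H_{\lambda_2}\le H^-+\eta$. Fix $\ell$, and let $\vartheta$ be the weight in (\ref{form}) for the second application. The two instances of (\ref{form}) give
\begin{equation}
\|\lambda_2(\ell)-\mu(\ell)\|\le(1-\vartheta)\|\mu_0-\mu(\ell)\|+2\gamma+\eta. \label{err}
\end{equation}
Comparing speeds gives
\[
H^-+\eta\ge H_{\lambda_2}\ge(1-\vartheta)(H^+-\eta)+\vartheta(H^--R\eta),
\]
and hence $(1-\vartheta)\gamma V(\ell)\le(1+R)\eta$.

By (C), the compact set $\{\ell\in\Gamma:\|\mu_0-\mu(\ell)\|\ge\gamma\}$ contains no constant, so $V$ has a positive lower bound there. For sufficiently small $\eta\le\gamma$ we therefore have $1-\vartheta\le\gamma/2$ on this set. Now (\ref{err}) gives $\|\lambda_2-\mu\|\le4\gamma$ on all of $\Gamma$. Let $\gamma\to0$.
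\end{IEEEproof}

\begin{IEEEproof}[Completion of the proof of Theorem \ref{main}]
Let $\mu$ satisfy (M) and (C). For each large integer $R$, take $\Gamma=\Lambda_R$. By uniform continuity there are a finite Lipschitz partition of unity $w_i$ on $\R^2$ and points $(t_i,y_i)$ such that
\[
\Big\|\sum_iw_i(t,y)\mu(t_i,y_i,\ell)-\mu(t,y,\ell)\Big\|\le\frac1{6R^2}\qquad\text{on }[-R,R]^2\times\Gamma.
\]
Each $\mu(t_i,y_i,\cdot)$ is attainable by Lemma \ref{static}. Let $\kappa$ be given by Lemma \ref{mix} with $T=2R$ and $\eta=1/(3R)$, and let $L$ be its Lipschitz constant in $y$.

Let $\kappa_R$ be a mollification of $\kappa$. It is smooth, $U$-valued and $L$-Lipschitz in $y$. Mollifications converge in $L^1([-R,R])$ for each fixed $y$, so by the common Lipschitz bound we can make
\[
\Delta=\int_{-R}^R\sup_{|y|\le R}|\kappa_R-\kappa|\,dt
\]
as small as we wish. Let $t\mapsto\ell_t\in\Lambda_R$ be $R$-Lipschitz, and let $\dot y=\ell_t(u)$ with $u=\kappa_R(t,y)$ and $|t|,|y|\le R$. By Gronwall's inequality, $y$ is within $R\Delta e^{2R^2L}$ of the solution under $\kappa$ with the same initial value and the same $\ell_t$. The two inputs then differ by $O(\Delta)$ in $L^1$. For small $\Delta$ it follows that
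\begin{equation}
\Big\|\int_{t_0}^{t_1}\big(\delta_{u(t)}-\mu(t,y(t),\ell_t)\big)dt\Big\|\le\frac1R \label{final}
\end{equation}
for all such solutions and all subintervals $[t_0,t_1]$.

Fix a plant and a compact $Q\subset D$. Solutions with graph in $Q$ have a common Lipschitz constant, whatever the controller. So for large $R$, (\ref{final}) applies to them with $\ell_t=\ell_{x(t),t}$. Divide $[t_0,t_1]$ into $O(\sqrt R)$ pieces of length at most $R^{-1/2}$, and freeze the first two arguments of $F$ on each piece. Freezing costs $O(R^{-1/2})$ in total, and (\ref{final}) bounds the remaining error by $O(1/R)$ on each piece. The supremum in (\ref{avg}), with $\bar F=F_\mu$, is therefore $O(R^{-1/2})$. The constant and the threshold for $R$ depend only on $U$, $n$, a bound for $|t|$ on $Q$, and the bounds and Lipschitz constants of $F$, $\psi$ and $\nabla\psi$ over $Q$.
\end{IEEEproof}

\begin{remark}\label{stab}
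If $\mu$ does not depend on $t$, we can take the $w_i$ independent of $t$. Then $\kappa_R$ is periodic, with period $q\epsilon\le1$, and (\ref{final}) holds on every interval of length at most $R$ on which $|y|\le R$. Suppose that the local bounds and Lipschitz constants of the plant are uniform in $t$, and that $F_\mu$ is locally Lipschitz in $x$, uniformly in $t$. Trajectories then converge uniformly in $t_0$, so a GUAS equilibrium of (\ref{Fmu}) is SPUAS for the closed loop.
\end{remark}

\begin{remark}\label{strong}
If $\mu=\delta_{\alpha(t,y,\ell)}$, then $\int|u-\alpha|^2dt\to0$, uniformly over solutions with graph in $Q$. Indeed, $\alpha$ is equicontinuous along these solutions. Freeze it at a value $\alpha_0$ on each piece of a fine partition, apply (\ref{final}) to $\phi(u)=|u-\alpha_0|^2$, let $R\to\infty$, and refine the partition. The energy spent on exploration thus tends to zero during the transient as well as at equilibrium.
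\end{remark}

\section{An Application of the Main Result}

We return to the problem of an unknown input nonlinearity. For $k>0$ let
\[
\Phi(e)=\begin{cases}ke^2,&0\le e\le1/(2k),\\ e-1/(4k),&e\ge1/(2k).\end{cases}
\]
Note that $0\le\Phi'\le1$, that $e-1/(4k)\le\Phi(e)\le ke^2$, and that $\Phi(e)<e$ for $e>0$.

\begin{theorem}\label{actuator}
Let $U$ be compact and convex with $0\in U$, and let $k>0$.

(a) There is a sequence of smooth, time-periodic, $U$-valued controllers, depending only on $U$ and $k$, with the following property. Consider any plant
\[
\dot x=f(x,t)+g(x,t)h(u),\qquad y=\psi(x,t),
\]
where $f,g$ are locally Lipschitz, $h:U\to\R$ is Lipschitz, $h(0)=0$, and $h(U)=[-S,S]$ with $S>0$. Put $b=\nabla_x\psi\,g$ and $K=kS^2$. The averaged system is
\begin{equation}
\dot{\bar x}=f-g\,\frac{\Phi(S|b|)}{b}, \label{huber}
\end{equation}
where the quotient is $0$ at $b=0$. It equals (\ref{grad}) wherever $K|b|\le S/2$. If instead $h(U)=[-S_-,S_+]$, then (\ref{huber}) holds with $S=S_-$ where $b>0$ and $S=S_+$ where $b<0$.

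(b) Fix a Lipschitz $h$ with $h(U)=[-S,S]$, and fix $K,B>0$. Suppose that a sequence of controllers has the averaged system $\dot y=a-Kb^2$ for every plant $\dot y=a+b\,h(u)$ with constants $a\in\R$ and $|b|\le B$. Then $KB\le S/2$.
\end{theorem}

\begin{IEEEproof}
(a) For $\ell\in\Lip(U)$ put $e=\ell(0)-\min_U\ell$. If $e=0$, let $\mu(\ell)=\delta_0$. If $e>0$, put $\tau=(e+\Phi(e))/2<e$, and let $\nu_\ell$ be the normalization of the nonzero measure $(\ell(0)-\tau-\ell)_+\,\pi$. Then $\ell(0)-\ip{\ell}{\nu_\ell}\ge\tau\ge\max\{\Phi(e),e/2\}$. Set
\[
\mu(\ell)=(1-s)\delta_0+s\nu_\ell,\qquad s=\frac{\Phi(e)}{\ell(0)-\ip{\ell}{\nu_\ell}}\le\min\{1,2ke\}.
\]
The bound on $s$ shows that $\mu$ is continuous also where $e=0$. Condition (C) is clear. The speed is
\begin{equation}
H_\mu(\ell)=\ell(0)-\Phi\big(\ell(0)-\min_U\ell\big). \label{speed}
\end{equation}
Since $0\le\Phi'\le1$, it is nondecreasing in both $\ell(0)$ and $\min_U\ell$, so (M) holds. By Theorem \ref{main} and Remark \ref{stab}, smooth periodic controllers realize $\mu$.

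For the given plant, $\ell=\ell(0)+bh$ and $e=S|b|$, with the stated choice of $S$ in the asymmetric case. By (\ref{speed}), $b\ip{h}{\mu}=-\Phi(S|b|)$. If $b=0$, then $\ip{h}{\mu}=h(0)=0$. This proves (\ref{huber}). Finally, $S|b|\le1/(2k)$ is equivalent to $K|b|\le S/2$.

(b) For $0<b<B$ we have $bh\le S(B-b)+Bh$ on $U$. The comparison argument for (M) gives $-Kb^2\le S(B-b)-KB^2$, that is, $K(B+b)\le S$. Let $b\to B$.
\end{IEEEproof}

For $h(u)=u$, the theorem determines the amplitude needed for (\ref{grad}) when the drift is unknown. On the range $|b|\le B$, the amplitude $2KB$ is sufficient for arbitrary accuracy, and no smaller amplitude is.

\section{Examples}

\begin{example}
The dead zone of \cite{SS} is $h(u)=\operatorname{sgn}(u)(|u|-0.5)_+^2$ on $U=[-2,2]$. Here $S=9/4$. Theorem \ref{actuator} gives (\ref{grad}) with $K=81k/16$ wherever $K|b|\le9/8$, without approximating $h$.

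The plant $\dot x=0.1u+0.1u^3+\epsilon u^4$, $y=x^2$, was used in \cite{SS} to illustrate the difficulty caused by a leading even power. For every $\epsilon\in\R$, its nonlinearity vanishes at $0$ with nonzero derivative, so $S_-,S_+>0$. The right side of (\ref{huber}) is Lipschitz and has the sign of $-\bar x$. By Remark \ref{stab}, the origin is SPUAS for each $\epsilon$, under the same sequence of controllers as for the dead zone.
\end{example}

\begin{example}
Let $U$ be the closed unit ball, and let $\Lambda$ consist of the profiles $a+b\cdot u$ of affine plants. Given a continuous $\sigma(t,y)$, define
\[
\alpha=-\min\{(a+\sigma)_+,\,\Phi(|b|)\}\,\frac{b}{|b|^2},
\]
with $\alpha=0$ at $b=0$. Since $|\alpha|\le\min\{1,k|b|\}$, the map $\delta_\alpha$ is a law satisfying (C). Its speed is
\[
\max\{\min\{a,-\sigma\},\ a-\Phi(|b|)\}.
\]
This satisfies (M), because $a=\ell(0)$ and $a-\Phi(|b|)$ is the function (\ref{speed}). Hence $\alpha$ is realized, with inputs converging in mean square.

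Wherever $a+\sigma\le\Phi(|b|)$, the vector $\alpha$ is the smallest input that gives $\dot y\le-\sigma$. This includes all points where some input in $U$ achieves that inequality with margin $1/(4k)$. On this set we obtain, without a model or a controller state, the pointwise min-norm law of \cite{FK} with margin $\sigma(t,y)$. If $-\psi$ is a barrier function, it is the one-constraint safety filter of \cite{Ames} with zero nominal input.
\end{example}

\section{Controls of Unbounded Amplitude}\label{sec:unb}

Controllers may now take any values in $\R^m$. We require them to be locally bounded and keep definition (\ref{avg}). Consider the plants
\begin{equation}
\dot x=f(x,t)+G(x,t)p(u),\qquad y=\psi(x,t), \label{pplant}
\end{equation}
where $f$, $G$ and $\nabla\psi$ are locally Lipschitz and unknown. The locally Lipschitz map $p:\R^m\to\R^d$ is known. The profile is $a+b\cdot p(u)$, with $a=\partial_t\psi+\nabla_x\psi f$ and $b=(\nabla_x\psi\,G)^T$.

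\begin{theorem}\label{unbounded}
Suppose that the convex hull of $p(\R^m)$ is $\R^d$, and let $\alpha:\R^{3+d}\to\R^d$ be continuous. There is a sequence of controllers with averaged system
\[
\dot{\bar x}=f+G\,\alpha(t,y,a,b)
\]
for every plant (\ref{pplant}) if and only if $a+b\cdot\alpha(t,y,a,b)$ is nondecreasing in $a$ and $\alpha(t,y,a,0)$ is independent of $a$.
\end{theorem}

\begin{IEEEproof}
For necessity, repeat the argument of Section III-A with the plants $\dot y=a+b\cdot p(u)$, $\dot z=p(u)$. Compare two values of $a$ with the same $b$, and then take $b=0$. The proof of (\ref{deriv}) did not use bounded inputs. In the second step, the averaged velocity of $z$ is bounded on $E$ independently of $z$, so (\ref{avg}) itself keeps $z$ in a fixed compact set for large $j$.

For sufficiency, fix $j$ and let $Z=[-j,j]^{3+d}$. Mollify $\alpha$ in $a$ and multiply by $1-\gamma$, with $\gamma>0$ small. The result $\alpha_1$ has a continuous derivative $\partial_a\alpha_1$, which vanishes at $b=0$ and satisfies $1+b\cdot\partial_a\alpha_1\ge\gamma$. Let $\alpha_2$ be a mollification of $\alpha_1$ in all variables, and put
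\[
\tilde\alpha=\alpha_2-\alpha_2(t,y,a,0)+\alpha_2(t,y,0,0),\qquad\tilde H=a+b\cdot\tilde\alpha.
\]
As the second mollifier shrinks, $\tilde\alpha\to\alpha_1$ and $\partial_a\tilde\alpha\to\partial_a\alpha_1$ uniformly on $Z$. We can thus arrange that $|\tilde\alpha-\alpha|\le1/j$ and $\partial_a\tilde H\ge\gamma/2$ on $Z$. By construction, $\tilde\alpha(t,y,a,0)$ is independent of $a$.

Choose $\rho>0$ with $\rho\ge d|\tilde\alpha|_\infty$ and $\rho\gamma/2\ge|\nabla_b\tilde H|_1$ on $Z$. By the hypothesis on $p$, there are finitely supported probability measures $\nu_i^\pm$ with $\ip{p}{\nu_i^\pm}=\pm\rho\,\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. Let $U$ be a closed ball containing their supports. Let $\Lambda$ consist of the restrictions to $U$ of the profiles with $|a|,|b|_\infty\le j$.

Since $\ip{\ell}{\nu_i^\pm}=a\pm\rho b_i$, a profile in $\Lambda$ determines $(a,b)$ continuously, and it is constant only if $b=0$. Moreover, $\ell\le\ell'$ implies $a'-a\ge\rho|b'-b|_\infty$. By the choice of $\rho$, $\tilde H$ is then nondecreasing along the segment from $(a,b)$ to $(a',b')$. Consequently
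\[
\mu=\sum_{i=1}^d\sum_\pm\Big(\frac1{2d}\pm\frac{\tilde\alpha_i}{2\rho}\Big)\nu_i^\pm,
\]
with $(t,y)$ projected onto $[-j,j]^2$, is a law on $\Lambda$ satisfying (M) and (C). It has $\ip{p}{\mu}=\tilde\alpha$ on $Z$.

By the last estimate in the proof of Theorem \ref{main}, one controller $\kappa_j$ makes the error (\ref{avg}) for $\tilde\alpha$ at most $1/j$ whenever $n$ and, on $Q$, the quantities $|t|,|a|,|b|$ and the bounds and Lipschitz constants of $f,G,\psi,\nabla\psi$ are at most $j$. Any fixed plant and compact $Q$ meet these conditions for large $j$. The error for $\alpha$ is then $O(1/j)$.
\end{IEEEproof}

The hypothesis holds for $p(u)=u$. It also holds for $p(u)=(u,u^3,\dots,u^{2d-1})$, because no nonzero odd polynomial is bounded above. This is the class of \cite{SS}, whose averaged system corresponds to $\alpha=(0,\dots,0,-Kb_d)$ and uses only the highest power. Theorem \ref{unbounded} allows every continuous $\alpha(t,y,b)$. For instance, $\alpha=-Kb$ gives
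\[
\dot{\bar x}=f-KGG^T(\nabla_x\psi)^T.
\]
All powers now act as independent inputs, and only an upper bound on the degree is needed.

\begin{remark}
Some standard feedbacks are excluded at every amplitude. For $\dot x=\theta x+u$ and $\psi=x^2/2$, Sontag's formula \cite{Sontag} gives $\dot x=-\sqrt{\theta^2+1}\,x$. Under a common controller, and from a common $x_0>0$, the solution for $\theta=2$ stays above the one for $\theta=1$ while both are positive. By (\ref{deriv}), no sequence of controllers has Sontag's closed loop as its averaged system for both plants.
\end{remark}

\begin{remark}
The averaged system proposed in Conjecture 1 of \cite{SS} does not approximate trajectories uniformly in time when the degree is underestimated. Take $\dot x=u^3$, $u=\sqrt\omega\cos(\omega t+x^2)$ and $x(0)=3$. The conjectured system is $\dot{\bar x}=-\frac58\omega^2\bar x$, so $\bar x(1/\omega)\to0$. The phase $\omega t+x^2$ has derivative $\omega>0$ at each zero of the cosine, and these zeros are less than $4$ apart. Hence the phase stays above $5$, and $x(1/\omega)>2$. This failure occurs in an initial layer and does not contradict the steady states simulated in \cite{SS}.
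\end{remark}

\section{Conclusions}

For a scalar output and a compact convex input set, the continuous averaged systems that memoryless ESC produces on all plants are exactly those given by laws satisfying (M) and (C). To decide whether a law can be implemented without a model, one checks these two conditions and does not need to find a dither. This gives the gradient averaged system through unknown nonlinearities of symmetric range, with the optimal amplitude.

These are existence results. The controllers are built on many nested scales and assume exact measurement of the output. We have not bounded the bandwidth needed for a given accuracy.

\end{document}
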